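# A Short Proof of the Max Characterization of Sums of Singular Values

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the theorem of Qi and Womersley which expresses the sum of the $\kappa$ largest singular values of a real rectangular matrix as a maximum of Frobenius inner products, and identifies the maximizers. Truncating the singular values at the $\kappa$th one gives a single termwise estimate, from which both the maximum and all the maximizers can be read. Only the singular value decomposition and the Cauchy–Schwarz inequality are used. The proof includes the case where the $\kappa$th singular value is zero, in which the original description of the maximizers needs a correction. The known formula for the subdifferential follows.

*Keywords:* singular value, Ky Fan norm, max characterization, subdifferential.

## 1. Introduction

The subject of this paper is the sum $f_\kappa(A)$ of the $\kappa$ largest singular values of a matrix $A$, also called the Ky Fan $\kappa$-norm. This function need not be differentiable where singular values coincide or vanish, so optimality conditions for problems involving it require its subdifferential. Qi and Womersley [12, Theorems 3.2 and 3.4] wrote $f_\kappa$ as a maximum of linear functions, in the spirit of Fan [6], and described the maximizers through a given singular value decomposition of $A$. Their subdifferential formulae rest on this result.

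Most of the work lies in finding the maximizers. In [12] this depends on the equality case of a bound for the diagonal of a matrix, which is analysed with explicit plane rotations. Several other routes are available.

Watson [15] obtained the subdifferential of $f_\kappa$, including the case of a zero singular value. Grover [7], following the method of [14], derives a convex hull form of it from Fan's maximum principle, a limit of singular vectors of perturbed matrices, and a separation argument. Alternatively, von Neumann's trace inequality [10] and its equality case reduce the question to one about vectors (see Lewis [9], and [5] for a short derivation of the reduction for subdifferentials). One must then solve the vector problem and account for the nonuniqueness of singular vectors. One can also lift the problem to symmetric matrices of larger order, apply the eigenvalue theorem of Overton and Womersley [11], and translate back. For the maximum value alone, taken over contractions of rank at most $\kappa$, a short proof from the min-max principle appears in [3, Proposition 3.4].

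The proof given here needs none of these intermediate results. It splits $A$ by truncating its singular values at the $\kappa$th one. The excess is paired with a test matrix $B$ along the singular vectors of $A$, and the truncated part is paired with $B$ along the singular vectors of $B$. Every term is then bounded by the Cauchy–Schwarz inequality. Equality in the first group of terms gives the identity block of a maximizer, and equality in the second gives its positive semi-definite block.

The ingredients are classical. The splitting is the one which expresses $f_\kappa$ as an infimal convolution of the trace norm and $\kappa$ times the spectral norm [2, Proposition IV.2.3], and we claim no novelty for the upper bound it yields. Equality in the Cauchy–Schwarz inequality is a standard tool for the trace norm (see [1, Section 8.3.5] and [8, Theorem 5.2]). Our contribution is the observation that the same splitting settles the whole equality case for every $\kappa$. We have not found this argument in the literature.

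Section 2 records the form of the Cauchy–Schwarz inequality that we need. Section 3 proves the max characterization, finds the maximizers, and deduces the subdifferential. The main proof consists of Proposition 2.1 and Theorems 3.1 and 3.2. Section 4 recovers the application to matrix valued functions.

We write $S_n$ and $O_n$ for the real symmetric and the real orthogonal matrices of order $n$, and $\|\cdot\|$ for the Euclidean norm. Inequalities between symmetric matrices refer to the positive semi-definite order. The symbol $\oplus$ forms block diagonal matrices, whose blocks may be rectangular, and $Z\oplus 0$ means $Z$ padded with as many zero rows and columns as are needed. The Frobenius inner product is $\langle A,B\rangle=\operatorname{tr}(AB^T)$, so $\langle A,xy^T\rangle=x^TAy$.

Let $A\in\mathbb R^{m\times n}$ and $p=\min\{m,n\}$. Fix any singular value decomposition

$$A=U\Sigma V^T,\qquad U\in O_m,\quad V\in O_n,\quad \Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)\in\mathbb R^{m\times n}, \tag{1.1}$$

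with $\sigma_1\ge\dots\ge\sigma_p\ge0$. For $\kappa\in\{1,\dots,p\}$ put $f_\kappa(A)=\sigma_1+\dots+\sigma_\kappa$ and $\tau=\sigma_\kappa$. Let $r$ be the number of singular values greater than $\tau$, and $t$ the number equal to $\tau$. Then $r<\kappa\le r+t$ and

$$f_\kappa(A)=\sum_{i=1}^r(\sigma_i-\tau)+\kappa\tau. \tag{1.2}$$

## 2. A bound on the largest singular value

**Proposition 2.1.** *Let $M\in\mathbb R^{m\times n}$ satisfy $f_1(M)\le c$, and let $x\in\mathbb R^m$ and $y\in\mathbb R^n$ be unit vectors. Then $x^TMy\le c$. If equality holds, then $My=cx$ and $M^Tx=cy$.*

**Proof.** We have $x^TMy\le\|My\|\le c$. If $x^TMy=c$, then $\|My-cx\|^2=\|My\|^2-c^2\le0$. The same argument applies to $M^T$. □

## 3. The max characterization

Let

$$\Phi_\kappa=\{B\in\mathbb R^{m\times n}: f_1(B)\le1,\ f_p(B)=\kappa\},$$

$$\Omega_\kappa=\{B\in\mathbb R^{m\times n}: f_1(B)\le1,\ f_p(B)\le\kappa\}.$$

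The set used in [12] is $\Phi_\kappa$. The larger set $\Omega_\kappa$ is handled by the same argument, and is needed for the subdifferential.

**Theorem 3.1.** *For every $A\in\mathbb R^{m\times n}$ and $\kappa\in\{1,\dots,p\}$,*

$$f_\kappa(A)=\max_{B\in\Phi_\kappa}\langle A,B\rangle=\max_{B\in\Omega_\kappa}\langle A,B\rangle .$$

**Proof.** Let $B\in\Omega_\kappa$ and $G=U^TBV$, so that $G\in\Omega_\kappa$ and $\langle A,B\rangle=\langle\Sigma,G\rangle$. Write a singular value decomposition of $G$ as $G=\sum_j\beta_jx_jy_j^T$, keeping only the terms with $\beta_j>0$. Let

$$C=\operatorname{diag}(\min\{\sigma_1,\tau\},\dots,\min\{\sigma_p,\tau\})\in\mathbb R^{m\times n}.$$

Proposition 2.1 gives $g_{ii}\le1$ and $x_j^TCy_j\le\tau$. Splitting $\Sigma=(\Sigma-C)+C$ and using (1.2), we obtain

$$\begin{aligned}
\langle\Sigma,G\rangle&=\sum_{i=1}^r(\sigma_i-\tau)\,g_{ii}+\sum_j\beta_j\,x_j^TCy_j\\
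&\le\sum_{i=1}^r(\sigma_i-\tau)+\tau f_p(G)\ \le\ f_\kappa(A).
\end{aligned} \tag{3.1}$$

Equality holds for $G=I_\kappa\oplus0$, and then $B\in\Phi_\kappa$. □

The maximizers are read from the same estimate.

**Theorem 3.2.** *Let $B\in\mathbb R^{m\times n}$ and $G=U^TBV$, with $U,V$ as in* (1.1).

(a) *Suppose $\sigma_\kappa>0$. The maximizers over $\Phi_\kappa$ and over $\Omega_\kappa$ are the same, and $B$ is one of them if and only if*

$$G=I_r\oplus Z\oplus0,\qquad Z\in S_t,\quad 0\le Z\le I_t,\quad \operatorname{tr}Z=\kappa-r. \tag{3.2}$$

(b) *Suppose $\sigma_\kappa=0$. Then $B$ is a maximizer over $\Omega_\kappa$ if and only if*

$$G=I_r\oplus W,\qquad W\in\mathbb R^{(m-r)\times(n-r)},\quad f_1(W)\le1,\quad f_{p-r}(W)\le\kappa-r. \tag{3.3}$$

*The maximizers over $\Phi_\kappa$ are those with $f_{p-r}(W)=\kappa-r$.*

**Proof.** The matrices listed lie in the stated sets and satisfy $\langle\Sigma,G\rangle=\sigma_1+\dots+\sigma_r+(\kappa-r)\tau=f_\kappa(A)$, so they give maximizers.

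Conversely, let $B$ be a maximizer over either set. Every term of (3.1) then attains its bound:

$$g_{ii}=1\ \ (i\le r),\qquad x_j^TCy_j=\tau\ \ (\text{all } j),\qquad \tau f_p(G)=\tau\kappa. \tag{3.4}$$

By Proposition 2.1 with coordinate vectors, the first condition gives $Ge_i=e_i$ and $G^Te_i=e_i$ for $i\le r$. Thus $G=I_r\oplus W$. The singular values of $G$ are $r$ ones together with those of $W$, which proves (b).

Now let $\tau>0$. By Proposition 2.1, the second condition gives $Cy_j=\tau x_j$, so $\|Cy_j\|=\tau\|y_j\|$. The first $r+t$ columns of the diagonal matrix $C$ have length $\tau$, and all the others are shorter. Hence $y_j=(z_j,0)$ with $z_j\in\mathbb R^{r+t}$, and then $x_j=Cy_j/\tau=(z_j,0)$ in $\mathbb R^m$. Therefore

$$G=\Big(\sum_j\beta_jz_jz_j^T\Big)\oplus0 .$$

The leading block is symmetric and positive semi-definite, so $W=Z\oplus0$ with $Z\in S_t$ and $Z\ge0$. The eigenvalues of $Z$ are its singular values. Thus $f_1(G)\le1$ gives $Z\le I_t$, and the third condition in (3.4) gives $\operatorname{tr}Z=\kappa-r$. □

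**Remark 3.3.** Theorem 3.1 contains [12, Theorem 3.2], and (3.2) is conditions (i)–(iv) of [12, Theorem 3.4] in block form. Those conditions are stated there without assuming $\sigma_\kappa>0$, but for fixed $U$ and $V$ the assumption is necessary. Take $m=n=\kappa=1$, $A=0$ and $U=V=1$. Both elements of $\Phi_1=\{1,-1\}$ are maximizers, while (3.2) allows only $B=1$. Part (b) is the correct statement in this case.

If $U$ and $V$ are instead allowed to depend on $B$, then (3.2) does describe the maximizers over $\Phi_\kappa$ when $\sigma_\kappa=0$. Indeed, take a singular value decomposition $W=PDQ^T$ in (b), and replace $U,V$ by $U(I_r\oplus P)$, $V(I_r\oplus Q)$. This preserves (1.1) and turns $G$ into $I_r\oplus D$, which has the form (3.2).

We next deduce Watson's formula [15], which agrees with [12, Corollary 3.5] when $\sigma_\kappa>0$. Put $\sigma_{p+1}=0$.

**Corollary 3.4.** *The function $f_\kappa$ is convex. Its subdifferential $\partial f_\kappa(A)$ consists of the matrices $UGV^T$, with $G$ as in* (3.2) *if $\sigma_\kappa>0$ and as in* (3.3) *if $\sigma_\kappa=0$. It is differentiable at $A$ if and only if $\sigma_\kappa>\sigma_{\kappa+1}$, and its gradient is then $U(I_\kappa\oplus0)V^T$.*

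**Proof.** Theorem 3.1 shows that $f_\kappa$ is convex. It also shows that any maximizer $B\in\Omega_\kappa$ is a subgradient, since for all $X$

$$f_\kappa(X)\ge\langle X,B\rangle=f_\kappa(A)+\langle X-A,B\rangle .$$

Conversely, let $B\in\partial f_\kappa(A)$. The subgradient inequality at $X=0$ and $X=2A$ gives $\langle A,B\rangle=f_\kappa(A)$, and hence $\langle X,B\rangle\le f_\kappa(X)$ for all $X$. Take a singular value decomposition $B=\sum_{j=1}^p\beta_jx_jy_j^T$ with $\beta_1=f_1(B)$. The choices $X=x_1y_1^T$ and $X=\sum_{j=1}^px_jy_j^T$ give $f_1(B)\le1$ and $f_p(B)\le\kappa$. So $B$ is a maximizer over $\Omega_\kappa$, and Theorem 3.2 applies.

A finite convex function is differentiable exactly where it has a unique subgradient [13, Theorem 25.1]. Since $\kappa>r$, condition (3.3) always has several solutions, while (3.2) has just one exactly when $\kappa-r=t$. Finally, $\sigma_\kappa>0$ and $\kappa=r+t$ together are equivalent to $\sigma_\kappa>\sigma_{\kappa+1}$. □

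The diagonal bound on which the original proof depends [12, Theorem 2.3] now becomes a consequence.

**Corollary 3.5.** *For every $A\in\mathbb R^{m\times n}$,*

$$\sum_{i=1}^p|a_{ii}|\le f_p(A)\le\sum_{i,j}|a_{ij}|.$$

*Let $E\in O_m$ be a diagonal matrix such that $EA$ has nonnegative diagonal. The first inequality is an equality if and only if $EA=Z\oplus0$ with $Z\in S_p$ and $Z\ge0$.*

**Proof.** We may assume $A\neq0$. For the first inequality and its equality case, apply Theorems 3.1 and 3.2(a) with $\kappa=1$ to the matrix $I_p\oplus0$ and the test matrix $EA/f_p(A)\in\Phi_1$. For the second, write $f_p(A)=\langle A,B\rangle$ with $B\in\Phi_p$, and note that $|b_{ij}|\le1$ by Proposition 2.1. □

## 4. Matrix-valued functions

Now let $A$ be a map from $\mathbb R^s$ to $\mathbb R^{m\times n}$, and put $g_\kappa(x)=f_\kappa(A(x))$. The Michel–Penot directional derivative of $g_\kappa$ is

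$$g_\kappa^\bullet(x;y)=\sup_z\ \limsup_{\varepsilon\downarrow0}\ \frac{g_\kappa(x+\varepsilon y+\varepsilon z)-g_\kappa(x+\varepsilon z)}{\varepsilon}.$$

The corresponding subdifferential $\partial^\bullet g_\kappa(x)$ is the set of $u$ with $u^Ty\le g_\kappa^\bullet(x;y)$ for all $y$. The function is *semiregular* at $x$ if its ordinary directional derivative $g_\kappa'(x;y)$ exists and equals $g_\kappa^\bullet(x;y)$ for all $y$. The usual chain rule argument gives [12, Theorem 4.2], corrected in the case $\sigma_\kappa=0$.

**Theorem 4.1.** *Let $A$ be Lipschitz near $x$ and Gâteaux-differentiable at $x$, with partial derivatives $A_1(x),\dots,A_s(x)$. Then $g_\kappa$ is Lipschitz near $x$ and semiregular at $x$, and*

$$\partial^\bullet g_\kappa(x)=\big\{\big(\langle A_k(x),B\rangle\big)_{k=1}^s : B\in\partial f_\kappa(A(x))\big\}, \tag{4.1}$$

*where $\partial f_\kappa$ is given by Corollary* 3.4. *If $\sigma_\kappa(A(x))>\sigma_{\kappa+1}(A(x))$, then $g_\kappa$ is Gâteaux-differentiable at $x$. If $A$ is continuously differentiable near $x$, then $g_\kappa$ is Clarke regular at $x$ and* (4.1) *is also its Clarke subdifferential.*

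**Proof.** Let $K$ be the compact convex set on the right of (4.1). Since $\Omega_\kappa$ is bounded, Theorem 3.1 shows that $f_\kappa$ is Lipschitz. Hence $g_\kappa$ is Lipschitz near $x$, and

$$g_\kappa'(x;y)=f_\kappa'\Big(A(x);\sum_{k=1}^sy_kA_k(x)\Big)=\max_{u\in K}u^Ty .$$

The last step uses the fact that the directional derivative of a finite convex function is the support function of its subdifferential [13, Theorem 23.4]. In particular $g_\kappa'(x;\cdot)$ is sublinear, so

$$g_\kappa^\bullet(x;y)=\sup_z\,[\,g_\kappa'(x;y+z)-g_\kappa'(x;z)\,]=g_\kappa'(x;y).$$

This proves semiregularity and (4.1). If $\sigma_\kappa(A(x))>\sigma_{\kappa+1}(A(x))$, then $K$ is a single point and $g_\kappa'(x;\cdot)$ is linear.

The last assertion follows from Clarke's chain rule [4, Proposition 2.3.6 and Theorem 2.3.10]. It states that a finite convex function composed with a continuously differentiable map is regular, and that the Clarke subdifferential of the composition is the image of the convex subdifferential under the adjoint of the derivative. □
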